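# Globally Optimal Policies for a Finite-Horizon Production Inventory Model with Deterioration and Piecewise Constant Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of production runs in continuous time for a deteriorating item, over a finite horizon and without shortages. The demand, production and deterioration rates and the holding and setup costs are arbitrary step functions of time. Demand is positive and below the production rate, and each run begins at zero stock. The cost may have exponentially many local minima. Nevertheless, we compute a schedule within $\varepsilon$ of the minimum cost in time polynomial in the length of the data, $\log(1/\varepsilon)$, and the integral of the deterioration rate. The last parameter can be omitted when deterioration is specified by the fraction of stock surviving each step. The proof rests on a uniqueness property of local minima and on discrete convexity in the distribution of runs over the horizon. If the setup cost is constant, the algorithm extends to all on–off policies and to any feasible step demand, even one that at times exceeds the production rate.

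## 1. Introduction

A standard approach to lot sizing with time-varying demand is to fix the number of cycles, solve the first-order conditions by a search in one variable, and then adjust the number of cycles. It originates with Donaldson [1] and Henery [2], and was given a general form by Benkherouf and Gilding [3]. Benkherouf and Boushehri [4] adapted it to deteriorating items made at a finite rate.

The approach needs the first-order conditions to have only one solution. In [4] this is obtained from two differential conditions on demand. An oscillating example in the same paper shows that uniqueness fails in general, contrary to a claim in [5]. Thus the theory does not tell a planner what to do with an ordinary forecast, namely a list of weekly or monthly rates that rise and fall.

In discrete time, with unlimited capacity, such forecasts are handled by the algorithm of Wagner and Whitin [6]. In continuous time with instantaneous replenishment, Massonnet et al. [7] obtained a guarantee of twice the optimum, and Telha and Van Vyve [8] gave approximation schemes whose work is polynomial in $1/\varepsilon$. General methods for continuous submodular minimization [9, 10] have the same type of dependence on $\varepsilon$. To our knowledge, no algorithm polynomial in the number of required digits has been given for the model of [4] with an arbitrary stepwise forecast.

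We give such an algorithm, and we allow the production rate, the deterioration rate, and the holding and setup costs to vary as well. Call an interval on which these data are constant a *season*. As in [4], demand is positive and below the production rate, and runs begin at zero stock. The results are as follows.

- Local minima that place their starts and stops in the same open seasons, or at the same breakpoints, have the same cost. If the production rate, holding cost and positive deterioration rate are constant, as in [4], each such placement of the starts carries at most one local minimum (Theorem 4.3).
- The least cost is a discretely convex function of the allocation of runs to seasons (Theorem 4.4). This is a multivariate form of convexity in the number of cycles.
- A schedule within $\varepsilon$ of the minimum cost can be found in time polynomial in the length of the data, the integral of the deterioration rate, and $\log(1/\varepsilon)$ (Theorem 4.7). This holds even if the optimal number of runs is exponentially large.

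For a constant setup cost, Corollary 4.8 removes the restrictions on demand and on the stock at the start of a run, provided the problem is feasible. By contrast, discrete-time lot sizing with time-varying capacities and a setup charge in each producing period is NP-hard [11].

The main new step concerns the maps that send each switching time to the next one along solutions of the first-order conditions. In suitable coordinates, and as long as the second-order conditions hold, these maps have nonpositive Schwarzian derivative. This property is familiar from Singer's work on stable orbits of interval maps [12]. The other ingredients are known: the exchange argument behind convexity of shortest paths with Monge costs [13], the minimization of L-convex functions [14], and decomposition at points where a bound is attained, as in [15].

Section 2 describes the model and Section 3 recalls the required facts on discrete convexity. The results are proved in Section 4. Section 5 contains an example and closing remarks.

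## 2. Mathematical Model

We make the following assumptions:

1. breakpoints $0=\tau_0<\dots<\tau_m=H$ divide the horizon into seasons $\mathcal T_j=[\tau_{j-1},\tau_j]$;
2. one item is made on a machine that is either idle or running at its full rate;
3. stock is never negative, and it is zero at times $0$ and $H$;
4. each run begins when the stock reaches zero.

The following data are constant inside each season, with values indexed by $j$:

- $D(t)$, $p(t)$: the demand and production rates, $0<D_j<p_j$;
- $\alpha(t)$: the deterioration rate, $\alpha_j\ge0$;
- $h(t)$: the cost of one unit of stock per unit time, $h_j>0$;
- $K(t)$: the cost of starting a run, $K_j>0$. At a breakpoint the smaller adjacent value applies.

The cost $h$ includes the value of what deteriorates. The model of [4] has constant $p$, $\alpha$ and $K$, and $h=c_h+\alpha c_1$.

Put $A(t)=\int_0^t\alpha$ and define the strictly increasing functions

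$$
U(t)=\int_0^t(p-D)e^{A},\qquad V(t)=\int_0^tDe^{A},\qquad W=U+V,\qquad P(t)=\int_0^the^{-A}. \tag{2.1}
$$

Consider a cycle $[x,y]$ in which production stops at time $s$. The stock at time $t$ is $e^{-A(t)}\{U(t)-U(x)\}$ before $s$ and $e^{-A(t)}\{V(y)-V(t)\}$ after $s$. The two phases therefore cost

$$
C^+(x,s)=\int_x^s\{U(t)-U(x)\}\,dP(t),\qquad C^-(s,y)=\int_s^y\{V(y)-V(t)\}\,dP(t). \tag{2.2}
$$

Continuity of the stock determines $s$ through

$$
W(s)=U(x)+V(y). \tag{2.3}
$$

Let $R(x,y)=C^+(x,s)+C^-(s,y)$ for this value of $s$. The problem is to choose $n$ and $0=t_0<\dots<t_n=H$ so as to minimize

$$
TC=\sum_{i=1}^n\{K(t_{i-1})+R(t_{i-1},t_i)\}. \tag{2.4}
$$

The stock never exceeds $H\max p_j$. Comparison with a single cycle thus shows that we may require

$$
n\le\bar n:=\left\lceil\frac{K_1+H^2\max h_j\max p_j}{\min K_j}\right\rceil. \tag{2.5}
$$

In [4] the stopping time is eliminated by means of (2.3). We keep it as a free variable, and we use (2.2) for arguments in either order.

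**Lemma 2.1.** *Let $C$ be $C^+$ or $C^-$.*

1. *$C\ge0$ and $C(x,x)=0$. For $x\le y$, enlarging $[x,y]$ does not decrease $C(x,y)$.*
2. *$C(\xi\wedge\xi')+C(\xi\vee\xi')\le C(\xi)+C(\xi')$ for $\xi,\xi'\in[0,H]^2$, where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.*
3. *For $x\le y$, $R(x,y)=\min_{0\le s\le H}\{C^+(x,s)+C^-(s,y)\}$.*

*Proof.* With one-sided derivatives at breakpoints,

$$
\begin{aligned}
\partial_xC^+&=-U'(x)\{P(s)-P(x)\},&\partial_sC^+&=P'(s)\{U(s)-U(x)\},\\
\partial_sC^-&=-P'(s)\{V(y)-V(s)\},&\partial_yC^-&=V'(y)\{P(y)-P(s)\}.
\end{aligned}\tag{2.6}
$$

This gives (1). Up to functions of one variable, $C^+$ is $-U(x)P(s)$ and $C^-$ is $-P(s)V(y)$, which gives (2). Finally, the derivative of $C^++C^-$ in $s$ is $P'(s)\{W(s)-U(x)-V(y)\}$. It changes from negative to positive at the solution of (2.3). ∎

Write $s_i$ for the stop in cycle $i$. The starts $z_{2i}=t_i$ and the stops $z_{2i-1}=s_i$ will be called *events*. For a sequence $z=(z_k)_{k\in\mathbb Z}$ in $[0,H]$ that equals $0$ far to the left and $H$ far to the right, let

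$$
\Phi(z)=\sum_{i\in\mathbb Z}\{C^+(t_{i-1},s_i)+C^-(s_i,t_i)\}. \tag{2.7}
$$

**Remark 2.2.** The events need not be constrained to be in order. Replace each $z_k$ by $\max_{l\le k}z_l$. Each phase then either has length zero or is contained in the corresponding original phase. By Lemma 2.1(1), $\Phi$ does not increase.

For statements about running time, $\tau_j,D_j,p_j,h_j,K_j$ are rational numbers written in binary. Each $\alpha_j$ is either rational or specified by a rational survival fraction $e^{-\alpha_j(\tau_j-\tau_{j-1})}$. Set

$$
L=\text{(number of bits in the data)}+A(H). \tag{2.8}
$$

When survival fractions are given, $A(H)$ is at most their total bit length. "Polynomial time" will mean a number of bit operations polynomial in $L$ and $\log(1/\varepsilon)$, where $0<\varepsilon<1/2$.

## 3. Technical Preliminaries

We call $G:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$ *L-convex* if, for all $\nu,\nu'$,

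$$
G(\nu\wedge\nu')+G(\nu\vee\nu')\le G(\nu)+G(\nu'),\qquad G(\nu+\mathbf 1)=G(\nu), \tag{3.1}
$$

where $\mathbf 1=(1,\dots,1)$. Its domain is the set on which it is finite. The following facts are from Murota [14, Theorem 7.14 and Section 10.3].

**Theorem 3.1.** *Let $G$ be L-convex.*

1. *A point $\nu$ of the domain minimizes $G$ if and only if $G(\nu)\le G(\nu+e)$ for all $e\in\{0,1\}^d$.*
2. *Suppose that on its domain $G$ is integer valued, $|G|\le Q$ and $|\nu_i-\nu_j|\le Q$. Given one point of the domain, a minimizer can be found with a number of evaluations and bit operations polynomial in $d$ and $\log Q$.*

Our function can only be evaluated approximately. The next lemma deals with this.

**Lemma 3.2.** *Let $G$ be L-convex. Suppose that $\hat G$ has the same domain, is invariant under adding $\mathbf 1$, and satisfies $|\hat G-G|\le\delta$ on that domain. Then*

$$
\tilde G(\nu)=\hat G(\nu)+2\delta\sum_{i<j}(\nu_i-\nu_j)^2
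$$

*is L-convex.*

*Proof.* The inequality in (3.1) is trivial for comparable $\nu,\nu'$. Otherwise there are $i,j$ with $\nu_i>\nu_i'$ and $\nu_j<\nu_j'$. Every square in the sum satisfies the inequality. The square belonging to this pair does so with slack $2(\nu_i-\nu_i')(\nu_j'-\nu_j)\ge2$. The resulting slack of at least $4\delta$ covers the four errors. ∎

## 4. Optimal Production Plan

We first fix the season of each event and study the continuous problem. We then turn to the choice of seasons.

A *segment* consists of consecutive events, renumbered $z_1,\dots,z_N$, each varying inside a prescribed season. The neighbouring events $z_0$ and $z_{N+1}$ are held fixed. Let $S$ be the total cost of the $N+1$ phases involved. Introduce the coordinates

$$
x_k=W(z_k)\quad\text{for a start},\qquad x_k=P(z_k)\quad\text{for a stop}.
$$

**Lemma 4.1.** *There are constants $J_k>0$ and functions $\psi_k$ such that*

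$$
S=\sum_{k=1}^N\psi_k(x_k)-\sum_{k=2}^NJ_kx_{k-1}x_k,\qquad \psi_k''=u_k^{-2}, \tag{4.1}
$$

*where $u_k$ is a positive affine function of $x_k$. Its slope is $\alpha/\sqrt{ph}$ for a start and $-\alpha/\sqrt{ph}$ for a stop, with the data taken in the season of $z_k$.*

*Proof.* Let $\rho=D/p$ in the season of $z_k$. By (2.6),

$$
\frac{\partial S}{\partial x_k}=
\begin{cases}
P(z_k)-\rho P(z_{k-1})-(1-\rho)P(z_{k+1})&\text{for a start},\\
W(z_k)-U(z_{k-1})-V(z_{k+1})&\text{for a stop}.
\end{cases}\tag{4.2}
$$

Within a season, $U$ and $V$ are affine functions of $W$ with slopes $1-D/p$ and $D/p$. Hence the mixed derivatives of $S$ in neighbouring variables are negative constants.

For a start, $\psi_k''=dP/dW=(h/p)e^{-2A}$, so $u_k=\sqrt{p/h}\,e^{A}$. For a stop, $\psi_k''=dW/dP$, so $u_k=\sqrt{h/p}\,e^{-A}$. Differentiating with respect to $W$ and $P$, respectively, gives the stated constant slopes. ∎

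Let each $x_k$ range over an open interval $B_k$ on which (4.1) holds. Starting from a trial value $x_1=\theta$, define

$$
r_1=\psi_1'(x_1),\qquad x_k=\frac{r_{k-1}}{J_k},\qquad r_k=\psi_k'(x_k)-J_kx_{k-1}\quad(k\ge2). \tag{4.3}
$$

These equations impose stationarity in $x_1,\dots,x_{N-1}$. The remaining first-order condition is $r_N=0$. Put

$$
\pi_1=u_1^{-2},\qquad \pi_k=u_k^{-2}-\frac{J_k^2}{\pi_{k-1}}. \tag{4.4}
$$

These are the successive pivots of the Hessian of $S$. Define sets of trial values by

$$
\mathcal I_1=B_1,\qquad \mathcal I_{k+1}=\{\theta\in\mathcal I_k:\ \pi_k>0,\ x_{k+1}\in B_{k+1}\}.
$$

On $\mathcal I_k$, for $k\ge2$, let $v_k=\sqrt{\pi_{k-1}}/J_k$ and $\sigma_k=v_k-u_k$. Set $\sigma_1=+\infty$. Since $\pi_k=u_k^{-2}-v_k^{-2}$, the numbers $\sigma_k$ and $\pi_k$ have the same sign.

The next lemma takes the place of the conditions on demand in [4].

**Lemma 4.2.** *Each $\mathcal I_k$ is an open interval, possibly empty, on which $x_1,\dots,x_k$ have positive derivatives and $dr_k/dx_k=\pi_k$. For $k\ge2$, both $v_k$ and $\sigma_k$ are concave functions of $x_k$ there.*

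*Proof.* The assertions hold for $k=1$. Assume them for $k$. The set $\{\theta\in\mathcal I_k:\sigma_k>0\}$ is then an open interval. On it,

$$
\frac{dx_{k+1}}{dx_k}=\frac{\pi_k}{J_{k+1}}>0. \tag{4.5}
$$

Hence $\mathcal I_{k+1}$ is an open interval. Differentiation of (4.3) gives $dr_{k+1}/dx_{k+1}=\pi_{k+1}$.

We claim that $w_k=\pi_k^{-1/2}$ is convex in $x_k$. For $k=1$ it equals $u_1$. For $k\ge2$ it equals $F(u_k,v_k)$, where

$$
F(u,v)=(u^{-2}-v^{-2})^{-1/2}=v\,\varphi(u/v),\qquad \varphi(q)=\frac q{\sqrt{1-q^2}}. \tag{4.6}
$$

Since $\varphi''>0$ on $(0,1)$, its perspective $F$ is jointly convex on $0<u<v$. Also, $F$ is strictly decreasing in $v$. The claim follows because $u_k$ is affine and $v_k$ is concave.

Now $v_{k+1}=1/(J_{k+1}w_k)$ and $dx_{k+1}/dx_k=1/(J_{k+1}w_k^2)$. Therefore

$$
\frac{dv_{k+1}}{dx_{k+1}}=-\frac{dw_k}{dx_k}. \tag{4.7}
$$

The right side is nonincreasing, so $v_{k+1}$ is concave in $x_{k+1}$. Subtracting the affine function $u_{k+1}$ preserves concavity. ∎

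Convexity of $w_k$ is the Schwarzian property mentioned in the introduction.

Call a stationary point of $S$ *stable* if its Hessian is positive semidefinite. At such a point, eliminate the variables in order. For $k<N$, the leading $2\times2$ block left after $k-1$ eliminations has diagonal entries $\pi_k$ and $u_{k+1}^{-2}$, and off-diagonal entry $-J_{k+1}$. Consequently

$$
\pi_k\ge J_{k+1}^2u_{k+1}^2>0\quad(k<N),\qquad \pi_N\ge0. \tag{4.8}
$$

In particular, every stable point is generated by a trial value in $\mathcal I_N$.

We say that two times have the same *position* if they are the same breakpoint or lie in the interior of the same season.

**Theorem 4.3.** *Consider two local minima of (2.4) for the same fixed $n$.*

1. *If corresponding starts and stops have the same positions, the two schedules have the same cost.*
2. *Suppose that $p$, $h$ and $\alpha>0$ are constant on $[0,H]$. If corresponding starts have the same positions, the two schedules coincide.*

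*Proof.* (1) Hold fixed the events at breakpoints. The other events form segments. By Lemma 2.1(3), each schedule gives a stable point of each segment.

By Lemma 4.2, the set $\{\theta\in\mathcal I_N:\sigma_N\ge0\}$ is an interval on which $r_N$ is nondecreasing. By (4.8) it contains the trial values of both stable points. Since $r_N$ vanishes at both, it vanishes between them. Along the curve (4.3) we have $dS/dx_N=r_N$, so the two values of $S$ agree. The setup costs agree as well.

(2) Now the function $u_k$ of a stop is affine over the whole horizon. We may therefore let stops range over $(0,H)$ and fix only the starts at breakpoints. Each segment then begins and ends with a stop. If $N=1$, its cost is strictly convex.

Let $N\ge3$. By (4.7) and Lemma 4.1, $v_2$ and $u_2$ are affine with the same nonzero slope. Their difference is a positive constant, so $q=u_2/v_2$ has nonzero derivative. From (4.6),

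$$
w_2''=v_2\,\varphi''(q)\,(q')^2>0.
$$

Hence $v_3$ is strictly concave. Since $F$ is strictly decreasing in $v$, the induction in Lemma 4.2 shows that $\sigma_N$ is strictly concave. Thus $r_N$ is strictly increasing on $\{\sigma_N\ge0\}$ and has at most one zero there. ∎

We next consider the choice of seasons. An *allocation* is an integer vector $\nu=(a_0,\dots,a_m,b_0,\dots,b_m)$ satisfying

$$
a_{j-1}\le a_j,\quad b_{j-1}\le b_j,\quad a_j\le b_j\le a_j+1,\quad b_0=a_0,\quad b_m=a_m+1. \tag{4.9}
$$

Its box $\mathcal B(\nu)$ consists of the sequences for which

$$
t_i\in\mathcal T_j\ \text{ if }a_{j-1}<i\le a_j,\qquad s_i\in\mathcal T_j\ \text{ if }b_{j-1}<i\le b_j.
$$

All earlier events equal $0$ and all later events equal $H$. Thus season $j$ receives the consecutive events $z_k$ with $a_{j-1}+b_{j-1}<k\le a_j+b_j$, and the number of cycles is $a_m-a_0+1$. Define

$$
G(\nu)=K_1+\sum_{j=1}^mK_j(a_j-a_{j-1})+\min_{z\in\mathcal B(\nu)}\Phi(z), \tag{4.10}
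$$

and put $G=+\infty$ outside (4.9).

The minimum of $G$ equals that of (2.4). Indeed, the events of any schedule can be assigned to seasons containing them, with a start at a breakpoint assigned to the cheaper season. Conversely, a point of $\mathcal B(\nu)$ can be put in order by Remark 2.2 without leaving the box. Resetting its stops by (2.3) and deleting empty cycles gives a schedule of no greater cost.

**Theorem 4.4.** *The function $G$ is L-convex. In particular, an allocation $\nu$ is globally optimal if and only if $G(\nu)\le G(\nu+e)$ for every vector $e$ of zeros and ones.*

*Proof.* The set (4.9) is defined by bounds on differences of coordinates. It is therefore closed under $\wedge$, $\vee$ and addition of $\pm\mathbf 1$. Adding $\mathbf 1$ only renumbers the cycles, so it leaves $G$ unchanged.

Let $z$ and $z'$ attain the minima for $\nu$ and $\nu'$. Regard $\{0\}$ and $\{H\}$ as seasons $0$ and $m+1$. Then $\nu\vee\nu'$ assigns each event to the earlier of its two seasons, and $\nu\wedge\nu'$ assigns it to the later one. Hence

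$$
z\wedge z'\in\mathcal B(\nu\vee\nu'),\qquad z\vee z'\in\mathcal B(\nu\wedge\nu').
$$

Lemma 2.1(2) gives $\Phi(z\wedge z')+\Phi(z\vee z')\le\Phi(z)+\Phi(z')$. The setup term in (4.10) is affine, so (3.1) follows. The last assertion is Theorem 3.1(1). ∎

This contains convexity in the number of cycles. Allocations with $n-1$ and $n+1$ cycles can be numbered so that $a_0'=a_0-1$ and $a_m'=a_m+1$. Their minimum and maximum then both have $n$ cycles.

It remains to evaluate $G$. The cost is not convex on a box in general, and a box may have exponentially many coordinates. The following lemma handles both difficulties.

**Lemma 4.5.** *Consider a segment of at most $2\bar n$ events, whose prescribed seasons are in nondecreasing order and whose fixed ends are breakpoints. There is a polynomial-time procedure with the following properties.*

1. *It returns either nothing, or a placement of the events in their closed seasons together with its cost to within $\varepsilon$. The placement is described by two arithmetic progressions per season, projected onto that season.*
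2. *If the segment has a stable point, a placement is returned whose cost exceeds that of the stable point by at most $\varepsilon$.*

*Proof.* Call a positive quantity *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in $L$. A product of $O(m)$ such quantities is moderate.

Let $\zeta$ be $\varepsilon$ divided by a sufficiently large moderate number. Continue the formulas for each event, with the data of its own season, to the open $3\zeta$-neighbourhood of that season. This defines $B_k$, and Lemma 4.2 applies. On these intervals $u_k$, $J_k$, $dx_k/dz_k$ and the length of $B_k$ are moderate. None of the moderate bounds below depends on $\zeta$. In this proof, primes on $z_k$ denote derivatives in $\theta$.

*Step 1: crossing a season.* Suppose that $z_{k-1},z_k,z_{k+1}$ are assigned to the same season. Let $\ell^-$ and $\ell^+$ be the signed lengths of the idle phase and the production phase adjacent to $z_k$. For a start and for a stop alike, stationarity in (4.2) reads

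$$
D\int_0^{\ell^-}e^{\alpha t}\,dt=(p-D)\int_0^{\ell^+}e^{-\alpha t}\,dt. \tag{4.11}
$$

Each length determines the other. The phase lengths within a season therefore alternate between two values, and

$$
z_{k+2i}=z_k+iT \tag{4.12}
$$

for events of that season, where $T=\ell^-+\ell^+$. The derivatives $z'_{k+2i}$ and $z''_{k+2i}$ are also affine in $i$.

It follows that any pair $(z_{k-1},z_k)$ is obtained from $\theta$ by $O(m)$ maps. Each is either one step of (4.3) or a shear $(y,\tilde y)\mapsto(y+iT,\tilde y+iT)$, where $i\le\bar n$ and $T$ depends only on $\tilde y-y$.

These maps are built from arithmetic operations, exponentials and logarithms. At the points where they are used, and within a moderate distance of those points, their first three derivatives and their inverse Jacobians have moderate upper bounds. For the shears, which have determinant one, this follows from (4.11) and $e^{A(H)}\le e^L$. By the chain rule there is a moderate $M$ such that, on $\mathcal I_k$,

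$$
|z_k'|,\ |z_k''|\le M,\qquad \max(z_{k-1}',z_k')\ge1/M. \tag{4.13}
$$

The same bounds control rounding errors. Hence $z_k$, $z_k'$ and $z_k''$ can be evaluated to polynomially many digits in polynomial time.

*Step 2: margins.* Suppose that $\theta^*$ generates a stable point, and mark its coordinates by stars. Since $\pi_k\le2\sigma_k/u_k^3$, (4.8) gives a moderate $\eta$, depending only on the data, such that

$$
\sigma_k(\theta^*)\ge3\eta\quad(k<N),\qquad \sigma_N(\theta^*)\ge0. \tag{4.14}
$$

If $\theta\in\mathcal I_{k+1}$ and $\sigma_k\ge\eta$, then $\pi_k$ has a moderate lower bound. By (4.5), so has $z_{k+1}'/z_k'$. In view of (4.13), there is a moderate $\mu$ such that $z_1'\ge3\mu$ and

$$
\theta\in\mathcal I_{k+1},\ \ \sigma_k\ge\eta\quad\Longrightarrow\quad z_{k+1}'\ge3\mu. \tag{4.15}
$$

*Step 3: one trial.* We bisect the range of $\theta$ corresponding to the first event's season. At a trial value, test the events in order, first for location and then for the size of $z_k'$. Approximate comparisons suffice to ensure the following:

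- an event is accepted if it is within $\zeta$ of its season and $z_k'\ge2\mu$;
- an accepted event is within $2\zeta$ of its season and has $z_k'\ge\mu$.

The location test can be made in the coordinate $x_k$. By (4.12), the tests within a season are linear inequalities in $i$, for each parity of $k$. The first rejection can thus be found without listing the events.

Let $k$ be the last index before the first rejection, or let $k=N$ if there is none. Then $k\ge1$ and $\theta\in\mathcal I_k$. If $k=N$, record the placement and its value of $S$. This value is easy to compute, since equal phases within a season have equal costs.

For $k\ge2$ we have $v_k=(J_k\,dx_{k-1}/dx_k)^{-1/2}$. Step 1 and the bounds $z_{k-1}',z_k'\ge\mu$ therefore allow us to evaluate $\sigma_k$ and $d\sigma_k/dx_k$. We can consequently identify one of the following overlapping cases.

(a) *Either $k<N$ and $\sigma_k\le2\eta$, or $k=N$ and $\sigma_N\le-\zeta$.* Concavity and (4.14) give

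$$
\frac{d\sigma_k}{dx_k}\,(x_k^*-x_k)\ge\min(\eta,\zeta).
$$

The sign of this derivative can therefore be found with polynomially many digits. It is the sign of $\theta^*-\theta$. Keep the corresponding half.

(b) *$k<N$ and $\sigma_k\ge\eta$.* By concavity, $\sigma_k>0$ between $\theta$ and $\theta^*$, so $x_{k+1}$ increases there. By (4.15), event $k+1$ can have been rejected only because it is more than $\zeta$ outside its season. If it is too early, then $\theta<\theta^*$. If it is too late, then $\theta>\theta^*$. Keep the half containing $\theta^*$.

(c) *$k=N$ and $\sigma_N\ge-2\zeta$.* By concavity, the same bound holds between $\theta$ and $\theta^*$. Along the curve, $dS/dx_N=r_N$ and $d^2S/dx_N^2=\pi_N$. Taylor's formula gives a moderate $M_1$ with

$$
S(\theta^*)\ge S(\theta)+r_N(\theta)(x_N^*-x_N)-M_1\zeta. \tag{4.16}
$$

Compute $r_N$ to within $\zeta$. Keep the lower half if the computed value is nonnegative, and the upper half otherwise. If this discards $\theta^*$, then $r_N(\theta)(x_N^*-x_N)\ge-\zeta|B_N|$. By (4.16), the recorded placement already has value at most $S(\theta^*)+(M_1+|B_N|)\zeta$.

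*Step 4: termination.* Perform enough trials to bring the length of the interval below $\min(\zeta,\mu)/M$, and then one more. If $\theta^*$ has been discarded, a good placement was recorded in case (c).

Otherwise the last trial value is within that distance of $\theta^*$. At $\theta^*$ every $z_k'$ is at least $3\mu$, by (4.14) and (4.15). As we move from $\theta^*$ towards the trial value inside $\mathcal I_N$, (4.13) keeps $|z_k-z_k^*|\le\zeta$ and $z_k'\ge2\mu$. We therefore cannot reach the boundary of $\mathcal I_N$, and all events are accepted.

In either case some recorded value exceeds $S(\theta^*)$ by at most a moderate multiple of $\zeta$. Return the best recorded placement, projected onto the closed seasons. Projection and rounding change its cost by a further moderate multiple of $\zeta$, since $N\le2\bar n$. The choice of $\zeta$ makes the total error at most $\varepsilon$.

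If there is no stable point, the same number of trials is made at the same precision, and property (1) still holds. ∎

**Lemma 4.6.** *For an allocation with at most $\bar n$ cycles, $G(\nu)$ can be computed to within $\varepsilon$ in polynomial time. A point of $\mathcal B(\nu)$ attaining the minimum in (4.10) to within $\varepsilon$ is obtained as well, in the compressed form of Lemma 4.5.*

*Proof.* Take a nondecreasing minimizer $z$ of $\Phi$ on the box. We claim that at most one event assigned to season $j$ lies at $\tau_{j-1}$. Otherwise the last such event satisfies $z_{k-1}=z_k<z_{k+1}$. By (2.6), the right derivative of $\Phi$ in $z_k$ is then negative, a contradiction. Similarly, at most one event assigned to season $j$ lies at $\tau_j$.

Form an acyclic graph with the following nodes:

- the initial event at $0$ and the final event at $H$;
- for each season $j$ that receives events, its first event placed at $\tau_{j-1}$ and its last event placed at $\tau_j$.

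There are at most $2m+2$ nodes. For two nodes with increasing event indices, apply Lemma 4.5 to the events between them. If a placement is returned, insert an arc with its computed cost. If there are no events between them, use the cost of the single phase.

Every path from the initial node to the final node describes a point of the box. By the claim, the events of $z$ that lie at the ends of their seasons are nodes. Between consecutive ones, $z$ is an interior minimum of a segment and hence a stable point. Thus some path has cost at most $\Phi(z)$ plus the errors of at most $2m+1$ calls to Lemma 4.5. Use accuracy $\varepsilon/(8m+4)$ in each call and find a shortest path. ∎

We can now prove the main result.

**Theorem 4.7.** *For arbitrary piecewise constant data as in Section 2, a schedule whose cost exceeds the minimum of (2.4) by at most $\varepsilon$ can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$. In each season its starts form an arithmetic progression, and its stops are given by (2.3).*

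*Proof.* Restrict $G$ to allocations with $a_m-a_0+1\le\bar n$. This is another bound on a difference of coordinates, so the restriction is L-convex. By (2.5) it has the same minimum. A single cycle supplies a point of its domain.

Let $\delta>0$ be rational. Given $\nu$, first subtract $a_0\mathbf 1$. Then use Lemma 4.6 to compute a number $\hat G(\nu)\in\delta\mathbb Z$ within $\delta$ of $G(\nu)$. The procedure is deterministic, so it defines a function invariant under adding $\mathbf 1$.

By Lemma 3.2, $\tilde G/\delta$ is an integer-valued L-convex function. Theorem 3.1(2) finds a minimizer in time polynomial in $L$ and $\log(1/\delta)$. On the domain,

$$
|\tilde G-G|\le\delta\{1+(2m+2)^2\bar n^2\}.
$$

Choose $\delta$ so that the right side is $\varepsilon/4$, taking $\varepsilon$ rational without loss of generality. The allocation found is within $\varepsilon/2$ of optimal. Apply Lemma 4.6 to it with accuracy $\varepsilon/2$.

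Put the resulting events in order by Remark 2.2. The first and last starts in each season can be read from the compressed description. Within a season, each phase cost depends only on the length of the phase, and (2.6) shows that it is convex in that length. By Lemma 2.1(3), $R(x,y)$ is a convex function of $y-x$ there. Spacing the starts equally between the first and the last therefore does not increase the cost. Finally, delete any repeated times. ∎

When the setup cost is constant, the result extends to a wider problem. An *on–off policy* runs the machine at its full rate on any finite union of intervals. It is feasible if the stock, initially zero, stays nonnegative. Its cost is $K$ per run plus the holding cost.

**Corollary 4.8.** *Let $K$ be constant, and allow any $D_j\ge0$ and $p_j>0$. If a feasible on–off policy exists, one whose cost is within $\varepsilon$ of the least possible can be computed in polynomial time. Its starts are described as in Theorem 4.7, and its stops are determined by (4.17) below.*

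*Proof.* We may assume that $D$ is not identically zero. Let $Y(t)$ be the integral of $dW$ over the running times up to $t$. The stock is $e^{-A}(Y-V)$. Put

$$
\bar U(t)=\min_{t\le t'\le H}U(t'),\qquad \bar V=W-\bar U.
$$

This is the usual device of moving excess demand backwards in time. Since $W-Y$ is nondecreasing, the conditions $Y\ge V$ and $Y\ge\bar V$ are equivalent. Feasibility gives $\bar U(0)=0$.

The function $\bar V$ corresponds to a step demand $\bar D$ with $0\le\bar D\le p$. Indeed, on season $j$ we have $\bar U=\min\{U,\min_{l\ge j}U(\tau_l)\}$. Thus $\bar D$ equals $D$ or $p$, with at most one new breakpoint per season. Replacing $D$ by $\bar D$ changes every cost by the same constant.

Consider a feasible policy with $n$ runs. Let $y_i$ be the value of $Y$ after $i$ runs, with $y_0=0$, and set $t_i=\max\{t:\bar V(t)\le y_i\}$. Then $t_n=H$, and $t_0$ does not depend on the policy. Run $i$ begins no later than $t_{i-1}$. For $t_{i-1}\le t\le t_i$ it follows that

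$$
Y(t)\ge\min\{W(t)-\bar U(t_{i-1}),\ \bar V(t_i)\}. \tag{4.17}
$$

For any such sequence of times, the right side is the cumulative production of the schedule of Section 2 for demand $\bar D$. That schedule is feasible and has at most $n$ runs. It therefore suffices to minimize (2.4) for $\bar D$ on $[t_0,H]$.

Replace $t_0$ by a rational number in $[0,t_0]$ within $\zeta$ of it. Replace $\bar D$ by a rational step function strictly between $0$ and $p$, at $L^1$-distance at most $\zeta$. By the formula in (4.17), these changes alter the cost of every schedule by at most a moderate multiple of $\zeta$. Take $\zeta$ to be $\varepsilon$ divided by a large moderate number, and apply Theorem 4.7 with accuracy $\varepsilon/2$. Use the resulting starts in the right side of (4.17). ∎

## 5. Conclusion

For piecewise constant data, the two parts of the classical method have counterparts that need no assumption on the shape of demand. Uniqueness for a given number of cycles is replaced by Theorem 4.3, and convexity in that number is replaced by Theorem 4.4.

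The search over allocations cannot be left to the first-order conditions. To see this, let $p$, $h$, $\alpha$ and $K$ be constant, and let $H=nT$. Let demand alternate between $D_0+d$ and $D_0-d$, both in $(0,p)$, on seasons of length $T/(2q)$. Its upward jumps occur at the multiples of $T/q$. Choose any

$$
t_i\in\{iT,\ iT+T/q\},\qquad 0<i<n.
$$

By (2.6), the one-sided derivatives of $TC$ in $t_i$ are

$$
h\left\{D(t_i\pm)\int_0^{\ell^-}e^{\alpha t}\,dt-\bigl(p-D(t_i\pm)\bigr)\int_0^{\ell^+}e^{-\alpha t}\,dt\right\}. \tag{5.1}
$$

As $q\to\infty$, the adjacent phase lengths $\ell^\pm$ tend, uniformly in $i$ and $n$, to those for constant demand $D_0$ and cycle length $T$. These limits satisfy (4.11). Hence, for a fixed large $q$, all right derivatives are positive and all left derivatives are negative. This gives $2^{n-1}$ strict local minima with only $2qn$ seasons.

Demand that is not piecewise constant can be treated approximately. The costs $C^+$ and $C^-$ are linear in $p-D$ and $D$, with nonnegative kernels. If a step function approximates both within a factor $1+\delta$, then by Lemma 2.1(3) its optimal schedule is within a factor $(1+\delta)^2$ of optimal for the true demand. The number of seasons then depends on $\delta$, and we do not claim logarithmic dependence on the accuracy in that case.

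The proof uses the affine form of $u_k$ in Lemma 4.1. Backlogging, discounting and trends within a season generally destroy this form, and they are not covered by our results. We have also made no attempt to minimize the degree of the polynomial in Theorem 4.7.
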